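# The Herdable Fraction of a Random Signed Digraph Under Energy and Overshoot Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many nodes of a large signed network a few leaders can drive above a threshold. The network is a directed Erdős–Rényi graph with $n$ nodes and mean degree $d>1$. Each edge has weight $-1$ with probability $\varepsilon\le 1/2$ and $+1$ otherwise, and the linear system starts at rest. For a fixed $0<c<1/18$, at most $n^c$ leaders are placed independently of the graph. The input may use time $n^c$ and energy $\exp(n^c)$, provided the root mean square of the final state is at most $n^c$ times the threshold. Unless the leaders reach only $o(n)$ nodes, the largest herdable fraction converges to an explicit constant, which one leader attains with energy $\exp(O(\log^2 n))$. If $d(1-2\varepsilon)^2\le1$, this constant amounts to exactly half of the reachable nodes. Above that threshold it is strictly larger, and equals the fraction of nodes that receive more positive than negative long walks.

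## I. Introduction

Steering every state of a large network to a prescribed value is often more than an application needs. Herdability, introduced by Ruf, Egerstedt and Shamma [1], asks only that states be lifted above a threshold. The question behind [1] is how the arrangement of friends and enemies limits the set of agents that can be won over.

The election example of [1] shows what an answer should look like. A campaign addresses a few communities, has a finite budget, and wants to know what share of the population it can carry. Formally, consider
$$\dot{\mathbf x}=A\mathbf x+B\mathbf u,\qquad \mathbf x(0)=\mathbf 0, \tag{1}$$
where $A$ is the signed adjacency matrix of a random digraph with mean degree $d>1$ and a fraction $\varepsilon\le1/2$ of negative edges. The matrix $B$ selects leaders fixed before the graph is drawn.

Let $\xi\in(0,1)$ solve $\xi=1-e^{-d\xi}$. Leaders that reach a positive fraction of the nodes reach about $\xi n$ of them [2]. Fix $0<c<1/18$ and allow $n^c$ leaders, time $n^c$, energy $\exp(n^c)$, and a final state of root mean square $n^c$. We prove that the largest fraction of nodes such leaders can bring to $\mathbf x_i\ge1$ converges to
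$$h=\begin{cases}\xi/2, & d(1-2\varepsilon)^2\le1,\\[2pt] \mathbb P(W>0)>\xi/2, & d(1-2\varepsilon)^2>1.\end{cases} \tag{2}$$
Here $W$ is the normalized excess of positive over negative long walks into a typical node. The upper bound holds even though the controller knows every edge and every sign.

Two lines of earlier work bear on this problem. The first is the graph theory of herdability. The largest herdable set is found in [1] for single-input out-branchings. Further conditions are known in terms of sign patterns [3], for clustering-balanced graphs and trees [4], and for weights that may be designed [5]. Herding energy is studied for positive networks in [6]. For controllability, random networks [7] and energy limits [8] have been central topics. To our knowledge, no corresponding theory has been available for herding signed networks.

The second line concerns random trees and matrices. The threshold in (2) is the Kesten–Stigum threshold for broadcasting on trees [9]–[11]. Neri and Metz [12] obtained the associated outlying eigenvalue of sparse oriented matrices, and the law of its eigenvector, by the cavity method. Rigorous results for related models appear in [13]. Our herding input excites this eigenvector, and its analysis adapts the determinant method of [14], [15].

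The main contribution is the converse: no input within the budgets does better. Such inputs exploit walks of polynomial length, far beyond the range in which the graph resembles a tree. We show that the relevant part of the controllability matrix nevertheless has a stable range, using the recently proved Gotsman–Linial bound [16]. A feedback argument then shows that a typical node has negligible influence on its own final state, which reduces the problem to an inequality on trees.

Section II defines the budgets, and Section III describes the local structure of the graph. Section IV proves the converse, and Section V constructs the input. Section VI combines the two. It also removes the restrictions on leader placement and overshoot when $d(1-2\varepsilon)^2\le 1/2$. Section VII concludes.

### Notation

The vectors $\mathbf e_j$ form the standard basis, and $\mathbf 1$ is the all-ones vector. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. We set $\operatorname{sgn}(0)=0$ and $\operatorname{clip}(t)=\max(-1,\min(1,t))$. Limits are taken as $n\to\infty$, and "whp" means with probability tending to one. A quantity is $O_P(1)$ if it is bounded in probability and $o_P(1)$ if it tends to zero in probability. The constant $C$ does not depend on $n$ and may change between lines.

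## II. Characterizing Herdability Under a Budget

Fix $d>1$ and $\varepsilon\in[0,1/2]$, and put $\theta=1-2\varepsilon$ and $\mu=d\theta$. The $n^2$ entries of $A$ are independent, with
$$\mathbb P(A_{ij}=1)=\frac{(1-\varepsilon)d}{n},\qquad \mathbb P(A_{ij}=-1)=\frac{\varepsilon d}{n},$$
and $A_{ij}=0$ otherwise. A nonzero $A_{ij}$ is an edge from $j$ to $i$. The leaders are $S=\{1,\dots,m\}$, and $B=[\mathbf e_1,\dots,\mathbf e_m]$.

**Definition 1.** An input on $[0,t_f]$ is *$c$-admissible* if
$$t_f\le n^c,\qquad \int_0^{t_f}\|\mathbf u\|^2dt\le \exp(n^c),\qquad \|\mathbf x(t_f)\|\le n^{c}\sqrt n .$$

The last condition limits overshoot. It holds, for instance, whenever the final states stay in a fixed bounded range.

**Definition 2.** The *herding number* $H_c$ is the largest number of indices $i$ with $\mathbf x_i(t_f)\ge1$ under a $c$-admissible input. The input may depend on $A$.

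Without budgets, herdability is decided by the range of the controllability matrix [1]. With budgets, only its first blocks matter. Define
$$\mathcal K_T(A,S)=\operatorname{span}\{A^t\mathbf e_j: j\in S,\ 0\le t<T\}.$$
Whp all in-degrees and out-degrees are at most $\log n$, and then $\|A\|\le\log n$.

**Lemma 1.** Suppose $\|A\|\le\log n$.

(a) Every $c$-admissible final state is within distance $o(1)$ of $\mathcal K_T(A,S)$, where $T=\lceil 8n^c\log n\rceil$.

(b) Let $\mathbf x=aA^t\mathbf e_j$, with $j\in S$, $t\le C\log n$, $|a|\le n^2$ and $\|\mathbf x\|\le n$. Some input on $[0,1]$ at leader $j$, of energy $\exp(O(\log^2n))$, ends within distance $o(1)$ of $\mathbf x$.

*Proof.* (a) For $s\le n^c$, the terms of degree at least $T$ in $e^{As}$ have total norm at most $\sum_{i\ge T}(e\|A\|s/i)^i\le2e^{-T}$. Dropping them changes the final state by at most $2e^{-T}(n^ce^{n^c})^{1/2}=o(1)$.

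(b) Put $\tau=n^{-2}$ and $\Psi=\tau^{-1}\int_0^\tau e^{As}ds$. Since $A\Psi=(e^{A\tau}-I)/\tau$,
$$\Psi^{t+1}\mathbf x=a\tau^{-t-1}\sum_{i=0}^t(-1)^{t-i}\binom ti\int_{i\tau}^{(i+1)\tau}e^{As}\mathbf e_j\,ds .$$
This is the final state under a piecewise constant input bounded by $|a|(2/\tau)^{t+1}$. Its distance from $\mathbf x$ is $O((t+1)\tau\|A\|\,\|\mathbf x\|)=o(1)$. ∎

## III. Characterizing the Network via Signed Trees

Consider a Galton–Watson tree with Poisson$(d)$ offspring whose edges are independently negative with probability $\varepsilon$. It survives with probability $\xi$, and on survival its generation sizes $N_\ell$ tend to infinity. Let $\sigma_w$ be the product of the signs between $w$ and the root, and define
$$Z_\ell=\sum_{w\text{ in generation }\ell}\sigma_w,\qquad \Delta_\ell=\mathbb E\operatorname{sgn}(Z_\ell).$$

We use the standard local description of a sparse random digraph. For fixed $\ell$, the depth-$\ell$ in-neighborhoods of finitely many given nodes converge in law to independent copies of this tree. The same holds for out-neighborhoods. The number of walks of length $\ell$ into or out of a node has bounded second moment. Since $(A^\ell\mathbf 1)_i$ is the signed count of walks of length $\ell$ into $i$,
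$$\frac1n\sum_i\operatorname{sgn}(A^\ell\mathbf 1)_i=\Delta_\ell+o_P(1),\qquad \frac1n\mathbf 1^{\!\top}A^\ell\mathbf 1=\mu^\ell+o_P(1). \tag{3}$$

**Lemma 2.** Let $k=o(n)$. Uniformly over all sets of at most $k$ nodes, the number of nodes reachable from the set is at most $(\xi+o_P(1))n$.

*Proof.* A reachable node either has some node at distance exactly $\ell$ upstream, or lies within distance $\ell$ downstream of the set. The fraction of the first kind tends to $\mathbb P(N_\ell>0)$. If $b_j$ is the size of the depth-$\ell$ out-neighborhood of $j$, there are at most $(k\sum_jb_j^2)^{1/2}=o_P(n)$ of the second kind. Let $\ell\to\infty$. ∎

The next lemma shows that majority is the best odd rule that sees the path signs but not the shape of the tree.

**Lemma 3.** Let $L_0,\dots,L_\ell$ be disjoint nonempty finite sets with $|L_0|=1$. Let each node of $L_j$, $j\ge1$, independently choose a uniform parent in $L_{j-1}$ and an edge sign that is negative with probability $\varepsilon$. Write $\sigma=(\sigma_w)_{w\in L_\ell}$. Every odd function $F$ with $|F|\le1$ satisfies
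$$\mathbb EF(\sigma)\le\mathbb E\operatorname{sgn}\Big(\sum_w\sigma_w\Big).$$

*Proof.* Let $\pi_j$ be the law of the path signs on $L_j$, and let $\bar\sigma$ denote the average of a sign vector. We claim that $\pi_j(\sigma)\ge\pi_j(-\sigma)$ whenever $\bar\sigma\ge0$. This is clear for $j=0$.

The transition kernel between consecutive layers is
$$K(\sigma,\sigma')=\prod_w\frac{1+\theta\bar\sigma\sigma'_w}{2}.$$
It is unchanged when both arguments change sign, and it is constant in $\sigma'$ when $\bar\sigma=0$. Hence
$$\pi_{j+1}(\sigma')-\pi_{j+1}(-\sigma')=\sum_{\bar\sigma>0}\big(\pi_j(\sigma)-\pi_j(-\sigma)\big)\big(K(\sigma,\sigma')-K(\sigma,-\sigma')\big).$$
Both factors are nonnegative when $\bar\sigma'\ge0$, which proves the claim.

In particular, $\pi_\ell(\sigma)=\pi_\ell(-\sigma)$ when $\bar\sigma=0$. Therefore $\mathbb EF=\sum_{\bar\sigma>0}F(\sigma)(\pi_\ell(\sigma)-\pi_\ell(-\sigma))$. This is largest when $F=1$ on $\{\bar\sigma>0\}$. ∎

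Two known results are needed to pass to the limit.

*Kolmogorov–Rogozin inequality* [17]. For independent real random variables $Y_i$ and an absolute constant $C$,
$$\sup_a\mathbb P\Big(\sum_iY_i=a\Big)\le C\Big(\sum_i\big(1-\sup_a\mathbb P(Y_i=a)\big)\Big)^{-1/2}. \tag{4}$$

*Non-reconstruction* ([10]; see [11, Theorem 4.1]). Give the root an independent uniform spin $s\in\{\pm1\}$, and give $w$ the spin $s\sigma_w$. If $d\theta^2\le1$, the conditional mean of $s$, given the unsigned tree and the spins of generation $\ell$, tends to zero in $L^1$ as $\ell\to\infty$.

**Lemma 4.** The limit $\Delta=\lim_\ell\Delta_\ell$ exists. If $d\theta^2\le1$, then $\Delta=0$. If $d\theta^2>1$, then $\mu^{-\ell}Z_\ell$ converges almost surely and in $L^2$ to a variable $W$ with $\mathbb P(W\ne0)=\xi$, and
$$\Delta=\mathbb E\operatorname{sgn}(W)\ge\frac14\Big(1-\frac1{d\theta^2}\Big).$$
In both cases the constant in (2) is $h=(\xi+\Delta)/2$.

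*Proof.* Since $\Delta_\ell=\mathbb E[s\operatorname{sgn}(\sum_ws\sigma_w)]$, the first case follows from non-reconstruction.

Now let $\mu^2>d$. The martingale $W_\ell=\mu^{-\ell}Z_\ell$ has mean one, and $\mathbb E(Z_{\ell+1}-\mu Z_\ell)^2=d^{\ell+1}$. It therefore converges, and $\mathbb EW^2=(1-d/\mu^2)^{-1}$.

The limit has mean one and vanishes on extinction, so it is not constant. Given the first $\ell$ generations, $\mu^\ell W$ is a signed sum of $N_\ell$ independent copies of $W$. By (4),
$$\mathbb P(W=0,\ N_\ell>0)\le C\,\mathbb E[N_\ell^{-1/2};N_\ell>0]\to0 .$$
Thus $W\neq0$ almost surely on survival, and $\operatorname{sgn}(Z_\ell)\to\operatorname{sgn}(W)$ almost surely.

Given its generation sizes, a randomly labelled Poisson tree has the law described in Lemma 3. Since $\operatorname{clip}(t)\ge t-t^2$, for every $a>0$ we get
$$\Delta_\ell\ge\mathbb E\operatorname{clip}(aW_\ell)\ge a-a^2\,\mathbb EW^2.$$
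Take $a=1/(2\mathbb EW^2)$. ∎

## IV. A Necessary Condition on Reachable States

This section shows that a vector of moderate norm in $\mathcal K_T(A,S)$ cannot favor positive entries by more than $\Delta$. Put $k=mT$, and let $P(A)$ be the orthogonal projector onto $\mathcal K_T(A,S)$. For a set $J$ of nodes, $A^{[J]}$ denotes $A$ with the rows in $J$ replaced by zero.

The following theorem is from the preprint [16]. A proof is included in the Appendix for completeness.

**Lemma 5** ([16]). Let $p$ be a real polynomial of degree at most $q$ on $\{\pm1\}^N$. Flipping a uniformly chosen coordinate of a uniformly chosen point changes the truth value of $p\ge0$ with probability at most $8q/\sqrt N$.

This gives a stability estimate that does not depend on the conditioning of the controllability matrix.

**Lemma 6.** Fix $J$ with $|J|\le n/2$, and let $u$ be uniform outside $J$ and independent of $A$. Then
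$$\mathbb E\big\|P(A^{[J]})-P(A^{[J\cup\{u\}]})\big\|_F\le Ck^{3/2}T/\sqrt n .$$

*Proof.* For any state matrix $Y$, let $\mathcal C=[B,YB,\dots,Y^{T-1}B]$, and for $\delta>0$ let
$$P_\delta(Y)=\mathcal C(\delta I+\mathcal C^{\top}\mathcal C)^{-1}\mathcal C^{\top}.$$
Then $\|P_\delta\|_F\le\sqrt k$, and $P_\delta\to P$ as $\delta\to0$. Let $\Gamma$ be an independent standard Gaussian vector in $\mathbb R^{n^2+1}$, and consider the sign of
$$\big\langle\Gamma,\ (P_\delta(Y)/\sqrt k,\,1)\big\rangle. \tag{5}$$
Multiplying by $\det(\delta I+\mathcal C^\top\mathcal C)>0$ shows that this is the sign of a polynomial of degree at most $2kT$ in the entries of $Y$.

Let $Y=A^{[J]}$, and obtain $Y'$ by resampling row $u$. This pair can be generated as follows. Draw two independent copies of $A^{[J]}$, use a uniform point of $\{\pm1\}^{n-|J|}$ to select each row from one of the copies, and flip coordinate $u$. The matrix entries are affine functions of that point. By Lemma 5, the sign of (5) differs between $Y$ and $Y'$ with probability at most $CkT/\sqrt n$.

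Given $Y$ and $Y'$, the same probability is $1/\pi$ times the angle between the two vectors paired with $\Gamma$. These vectors have norm at most $\sqrt2$ and last coordinate $1$. The parallelogram they span has area at least their distance, so the sine of the angle is at least $\|P_\delta(Y)-P_\delta(Y')\|_F/(2\sqrt k)$. Letting $\delta\to0$ gives
$$\mathbb E\|P(Y)-P(Y')\|_F\le Ck^{3/2}T/\sqrt n .$$
Finally, the resampled row is zero with probability at least $e^{-2d}$ for large $n$, independently of $Y$ and $u$. ∎

Now assume $k=o(n)$, fix integers $\ell,M\ge1$, and let $v$ be a uniform node independent of $A$. Let $L_j$ be the set of nodes at distance $j$ upstream of $v$, and put $U=L_0\cup\dots\cup L_{\ell-1}$. Finding $L_0,\dots,L_\ell$ exposes only the rows in $U$. The other rows keep their original independent law.

Let $\mathcal G$ be the event that:

- $|U|\le M$ and $U$ contains no leader;
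- $v$ sends no edge into $U$, and each node of $L_1\cup\dots\cup L_\ell$ sends exactly one.

On $\mathcal G$ the edges entering $U$ form a tree directed toward $v$, with path signs $\sigma_w$ for $w\in L_\ell$. Local convergence gives $\lim_{M\to\infty}\limsup_n\mathbb P(\mathcal G^c)=0$.

Write $P=P(A)$, $P^\circ=P(A^{[U]})$ and $\eta=\|P-P^\circ\|_F$. Then
$$\mathbb E[\eta;\mathcal G]\le CMk^{3/2}T/\sqrt n. \tag{6}$$
To see this, expose the rows of $U$ in breadth-first order $u_1,u_2,\dots$, breaking ties at random. If $U$ is exhausted, continue with uniformly chosen new nodes. Given $u_1,\dots,u_j$, symmetry makes $u_{j+1}$ uniform among the remaining nodes, and it is independent of the remaining rows. Apply Lemma 6 to each of the first $M$ steps and add.

Estimate (6) concerns whole vectors. It does not yet control coordinate $v$, which is where the graph was altered. The next lemma does this.

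**Lemma 7.** There are a linear map $\mathbf x^\circ\mapsto\mathbf y$ on $\mathcal K_T(A^{[U]},S)$, determined by $A^{[U]}$, and a random variable $\Lambda\ge0$ with $\mathbb E[\Lambda;\mathcal G]\le C_Mk/n$, such that on $\mathcal G\cap\{\Lambda\le1/2\}$,
$$\Big|\mathbf x_v-\sum_{w\in L_\ell}\sigma_w\mathbf y_w\Big|\le\sqrt{2\Lambda}\,\|\mathbf x-\mathbf x^\circ\|$$
for all $\mathbf x\in\mathcal K_T(A,S)$ and $\mathbf x^\circ\in\mathcal K_T(A^{[U]},S)$.

*Proof.* Write $\mathbf x^\circ=\sum_{t<T}(A^{[U]})^tB\mathbf a_t$ with coefficients of minimum norm, and set
$$\mathbf y=\sum_{\ell\le t<T}(A^{[U]})^{t-\ell}B\mathbf a_t .$$
Let $A'$ be $A$ with all edges from $U$ to its complement deleted, and put $\mathbf x'=\sum_{t<T}(A')^tB\mathbf a_t$.

Work on $\mathcal G$. In both $A'$ and $A^{[U]}$, a walk from a leader to a node outside $U$ avoids $U$. Thus $(A')^tB$ and $(A^{[U]})^tB$ agree outside $U$, and so do $\mathbf x'$ and $\mathbf x^\circ$. Every walk in $A'$ from a leader to $v$ ends with a tree path from $L_\ell$. Hence $\mathbf x'_v=\sum_w\sigma_w\mathbf y_w$.

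Let $Q$ be the set of heads of the deleted edges. The matrix $A-A'$ has nonzero rows only in $Q$, so it acts as feedback through additional leaders at $Q$. Induction on the power of $A$ gives
$$\mathcal K_T(A,S)\subseteq\mathcal K_T(A',S\cup Q).$$
The larger space therefore contains $\mathbf z=\mathbf x-\mathbf x'$.

Let $\lambda_u(A',Q)$ be the $u$-th diagonal entry of the orthogonal projector onto that space, and put $\Lambda=\sum_{u\in U}\lambda_u(A',Q)$. By Cauchy–Schwarz,
$$\sum_{u\in U}\mathbf z_u^2\le\Lambda\|\mathbf z\|^2\le\Lambda\Big(\sum_{u\in U}\mathbf z_u^2+\|\mathbf x-\mathbf x^\circ\|^2\Big).$$
This proves the stated inequality when $\Lambda\le1/2$.

It remains to bound $\Lambda$. Given $(v,A')$, on $\mathcal G$ the set $Q$ contains each node independently with probability at most $Md/n$. We may therefore enlarge it to a binomial set $Q'$ of density $Md/n$ that is independent of $(v,A')$. This can only increase each $\lambda_u$.

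Given the exposed rows, $A'$ has the law of $A$ conditioned on the event $\mathcal F$ that no edge leaves $U$. On $\mathcal G$, this event has conditional probability at least $e^{-2dM}$ for large $n$. With $Q''$ a copy of $Q'$ independent of $(v,A)$, it follows that
$$\mathbb E[\Lambda;\mathcal G]\le e^{2dM}\,\mathbb E\Big[\sum_{u\in U}\lambda_u(A,Q'');\ \mathcal G\cap\mathcal F\Big].$$

Fix $A$. On $\mathcal G\cap\mathcal F$, each $u\in U$ has a unique maximal forward walk, and that walk ends at $v$. So the sets $U$ belonging to different such $v$ are disjoint. The sum of $\lambda_u(A,Q'')$ over all nodes is a dimension, at most $(m+|Q''|)T$. Averaging over $v$ gives
$$\mathbb E[\Lambda;\mathcal G]\le e^{2dM}(m+Md)T/n\le C_Mk/n. \qquad∎$$

One difficulty remains: the best input depends on the tree at $v$. We handle it by replacing the optimizer with a random near-optimizer whose law is insensitive to that tree.

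**Theorem 1.** Let $m,T,\kappa\ge1$ satisfy $\kappa^6m^5T^7=o(n)$, and let $S=\{1,\dots,m\}$. For every odd Lipschitz function $\varphi:\mathbb R\to[-1,1]$,
$$\max\Big\{\frac1n\sum_i\varphi(\mathbf x_i):\ \mathbf x\in\mathcal K_T(A,S),\ \|\mathbf x\|\le\kappa\sqrt n\Big\}\le\Delta+o_P(1).$$

*Proof.* Let $\Phi(\mathbf x)=\frac1n\sum_i\varphi(\mathbf x_i)$, and call the maximum $\Phi^*(A)$. The function $\Phi$ is bounded by one and is $C/\sqrt n$-Lipschitz. Choose $\omega\to\infty$ so slowly that $\omega^{5}\kappa^6m^5T^7=o(n)$. By (6), on $\mathcal G$,
$$\kappa^3k\,\omega^{5/2}\eta=o_P(1). \tag{7}$$

Put $b^2=n/(k\omega)$, $\beta=\kappa^2k\omega^2$ and $\nu_*=N(0,b^2I_n)$. Define probability measures
$$\nu(d\mathbf g)\propto e^{\beta\Phi(P\mathbf g)}\nu_*(d\mathbf g),\qquad \nu^\circ(d\mathbf g)\propto e^{\beta\Phi(P^\circ\mathbf g)}\nu_*(d\mathbf g).$$
We use the Gibbs variational formula
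$$\log\int e^fd\nu_*=\max_\rho\Big\{\int f\,d\rho-\mathrm{KL}(\rho\|\nu_*)\Big\}.$$

*Step 1: $\nu$ is nearly optimal.* The measure $\nu$ attains the maximum for $f(\mathbf g)=\beta\Phi(P\mathbf g)$. Compare it with $N(\mathbf x^*,b^2I)$, where $\mathbf x^*$ attains $\Phi^*(A)$. That measure has relative entropy at most $\kappa^2n/(2b^2)=\beta/(2\omega)$. Also $\int\|P\mathbf g\|d\nu_*\le\sqrt{n/\omega}$. Hence
$$\int\Phi(P\mathbf g)\,d\nu\ge\Phi^*(A)-C\omega^{-1/2}. \tag{8}$$

*Step 2: $\nu$ is close to $\nu^\circ$.* We may assume $\eta>0$. Under $\nu_*$, the variable $\|(P-P^\circ)\mathbf g\|^2/(b\eta)^2$ is a convex combination of squared standard normals. By convexity,
$$\int\exp\Big(\frac{\|(P-P^\circ)\mathbf g\|^2}{4b^2\eta^2}\Big)d\nu_*\le\sqrt2 .$$
Both $\nu$ and $\nu^\circ$ have relative entropy at most $2\beta$ with respect to $\nu_*$. For $\rho\in\{\nu,\nu^\circ\}$, the variational formula then gives $\int\|(P-P^\circ)\mathbf g\|^2d\rho\le12\beta b^2\eta^2$, so
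$$\int\|(P-P^\circ)\mathbf g\|\,d\rho\le4\kappa\eta\sqrt{\omega n}. \tag{9}$$
Consequently
$$\mathrm{KL}(\nu\|\nu^\circ)+\mathrm{KL}(\nu^\circ\|\nu)=\beta\int\big(\Phi(P\mathbf g)-\Phi(P^\circ\mathbf g)\big)\,d(\nu-\nu^\circ)\le C\kappa^3k\,\omega^{5/2}\eta .$$
By (7) and Pinsker's inequality, the total variation distance between $\nu$ and $\nu^\circ$ is $o_P(1)$ on $\mathcal G$.

*Step 3: reduction to the tree.* Apply Lemma 7 with $\mathbf x=P\mathbf g$ and $\mathbf x^\circ=P^\circ\mathbf g$, and write $\mathbf y(\mathbf g)$ for the resulting vector. Define
$$F(\sigma)=\int\varphi\Big(\sum_{w\in L_\ell}\sigma_w\mathbf y_w(\mathbf g)\Big)\,d\nu^\circ .$$
By (9) and (7), the error in Lemma 7 has $\nu^\circ$-mean $O_P(1)\,\kappa\eta\sqrt{k\omega}=o_P(1)$. Together with Step 2, this shows that on $\mathcal G$,
$$\int\varphi\big((P\mathbf g)_v\big)\,d\nu=F(\sigma)+o_P(1). \tag{10}$$

The function $F$ is odd, bounded by one, and determined by the layers and $A^{[U]}$. Condition on the layers, on $A^{[U]}$ and on $\mathcal G$. Every assignment of parents uses the same number of edges, so all assignments are equally likely. The edge signs remain independent. Lemma 3 therefore applies to $F$. If $L_\ell$ is empty, both sides of its inequality are zero.

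*Step 4: averaging.* Let $\psi=(\Phi^*(A)-\Delta_\ell)_+$ and $\psi^\circ=(\Phi^*(A^{[U]})-\Delta_\ell)_+$. Both lie in $[0,1]$. Projecting an optimizer from one subspace onto the other shows that $|\psi-\psi^\circ|\le C\kappa\eta$. Since $v$ is uniform and independent of $A$, equations (8) and (10), Lemma 3 and (3) give
$$\begin{aligned}
\mathbb E[\psi\,\Phi^*(A)]&\le\mathbb E[\psi^\circ F(\sigma);\mathcal G]+\mathbb P(\mathcal G^c)+o(1)\\
&\le\mathbb E\Big[\psi^\circ\operatorname{sgn}\Big(\sum_w\sigma_w\Big);\mathcal G\Big]+\mathbb P(\mathcal G^c)+o(1)\\
&\le\mathbb E\big[\psi\operatorname{sgn}(A^\ell\mathbf 1)_v\big]+2\mathbb P(\mathcal G^c)+o(1)\\
&=\Delta_\ell\,\mathbb E\psi+2\mathbb P(\mathcal G^c)+o(1).
\end{aligned}$$
Thus $\mathbb E\psi^2\le2\mathbb P(\mathcal G^c)+o(1)$. Letting $M\to\infty$ gives $\Phi^*(A)\le\Delta_\ell+o_P(1)$. Finally let $\ell\to\infty$. ∎

## V. Herding From a Single Leader

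This section shows that one column of the controllability matrix meets the bound. Let $X=A-\frac\mu n\mathbf 1\mathbf 1^{\!\top}$. Its entries are independent and centered, with variance at most $d/n$. Expanding $X^t$ and using (3) gives, for fixed $t\ge1$,
$$\tfrac1n\mathbf 1^{\!\top}X^t\mathbf 1=o_P(1),\qquad \operatorname{tr}X^t=\operatorname{tr}A^t-\mu^t+o_P(1). \tag{11}$$

The next lemma follows the method of [14], [15], applied to the adjugate as well as the determinant.

**Lemma 8.** Let $\gamma>\sqrt d$. For any deterministic nonzero matrices $G=G_n$ with $n$ rows,
$$\sup_{t\ge0}\gamma^{-t}\|X^tG\|_F=O_P(1)\,\|G\|_F .$$
The same holds for $X^\top$.

*Proof.* Write $D(z)=\det(I-zX)=\sum c_tz^t$ and $\operatorname{adj}(I-zX)=\sum C_tz^t$. Distinct multilinear monomials in the entries of $X$ are orthogonal.

The coefficient $c_t$ and each diagonal entry of $C_t$ are signed sums of at most $n^t$ such monomials, each a union of disjoint cycles. For $i\ne j$, the entry $(C_t)_{ij}$ has at most $tn^{t-1}$ monomials, each a path from $j$ to $i$ together with disjoint cycles. Different entries in one row share no monomial. Therefore
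$$\mathbb Ec_t^2\le d^t,\qquad \mathbb E\|C_tG\|_F^2\le(t+1)d^t\|G\|_F^2. \tag{12}$$

For fixed $t$, whp every closed walk of length $t$ in $A$ winds around a single cycle. Cycles of length $t$ contribute to $\operatorname{tr}A^t$ a variable with mean $\mu^t+o(1)$ and variance $td^t+o(1)$. The other contributing cycles have length at most $t/2$, and their contribution has absolute mean at most $td^{t/2}$.

By (11) and (12), every subsequence has a further subsequence along which $(c_t,\operatorname{tr}X^t)_{t\ge1}$ converges in law. The limit $(\hat c_t,\hat\tau_t)$ satisfies $\mathbb E\hat c_t^2\le d^t$ and $\mathbb E|\hat\tau_t|\le2td^{t/2}$. Newton's identities pass to the limit and give
$$1+\sum_{t\ge1}\hat c_tz^t=\exp\Big(-\sum_{t\ge1}\hat\tau_tz^t/t\Big).$$
Both series converge almost surely for $|z|<d^{-1/2}$, so this function has no zero there. By (12), $D$ converges to it in law uniformly on $|z|\le1/\gamma$. Hence $\max_{|z|\le1/\gamma}|1/D(z)|=O_P(1)$.

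By Cauchy's estimate, the $t$-th coefficient of $1/D$ is $O_P(1)\gamma^t$, uniformly in $t$. Since $\sum X^tz^t=\operatorname{adj}(I-zX)/D(z)$,
$$\sup_t\gamma^{-t}\|X^tG\|_F\le O_P(1)\sum_{j\ge0}\gamma^{-j}\|C_jG\|_F .$$
Now use (12). The matrix $X^\top$ has the same law as $X$. ∎

**Theorem 2.** Fix $c,\delta>0$ and an integer $J\ge1$. With probability at least $1-(1-\xi)^J-o(1)$, there are $j\le J$, $t\le C\log n$ and $|a|\le n^2$ such that $\mathbf x=aA^t\mathbf e_j$ satisfies
$$\|\mathbf x\|\le\tfrac12n^{c}\sqrt n,\qquad |\{i:\mathbf x_i\ge2\}|\ge(h-\delta)n .$$

*Proof.* Take $\gamma>\sqrt d$ with $\gamma\neq\mu$, and apply Lemma 8 with a slightly smaller radius. Whp the resolvent $R(\zeta)=\sum_t\zeta^{-t-1}X^t$ converges for $|\zeta|\ge\gamma$. Uniformly in that region, $\|R\mathbf e_j\|=O_P(1)$ for $j\le J$, and $\|R\mathbf 1\|=O_P(\sqrt n)$. By (11), also uniformly,
$$f(\zeta):=1-\frac\mu n\mathbf 1^{\!\top}R(\zeta)\mathbf 1=1-\frac\mu\zeta+o_P(1).$$
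The Sherman–Morrison formula gives
$$(\zeta I-A)^{-1}\mathbf e_j=R\mathbf e_j+\frac{\mu\,(\mathbf 1^{\!\top}R\mathbf e_j)}{nf(\zeta)}R\mathbf 1. \tag{13}$$
This vector has norm $O_P(1)$ on the circle $|\zeta|=\gamma$.

*Case $d\theta^2>1$.* Choose $\sqrt d<\gamma<\mu$. By Rouché's theorem, whp $f$ has exactly one zero $\lambda$ outside the circle. It is real and simple, with $\lambda=\mu+o_P(1)$ and $\mu f'(\lambda)=1+o_P(1)$. Put $\mathbf r=\mu R(\lambda)\mathbf 1$ and $\mathbf l=\mu R(\lambda)^{\top}\mathbf 1$. Integrating $\zeta^t$ against (13) gives, uniformly in $t$,
$$\Big\|A^t\mathbf e_j-\frac{\lambda^t\,\mathbf l_j}{n\mu f'(\lambda)}\,\mathbf r\Big\|=O_P(1)\gamma^t. \tag{14}$$

For fixed $\ell$, induction using (11) gives
$$\mu^{-\ell}A^\ell\mathbf 1=\sum_{t\le\ell}\big(\mu^{-t}+o_P(1)\big)X^t\mathbf 1 .$$
Comparing with the series for $\mathbf r$, we obtain
$$n^{-1/2}\|\mathbf r-\mu^{-\ell}A^\ell\mathbf 1\|\le O_P(1)(\gamma/\mu)^\ell+o_P(1), \tag{15}$$
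where the $O_P(1)$ factor does not depend on $\ell$. So the empirical law of the entries of $\mathbf r$ converges in probability to the law of $W$.

Estimate (15) also holds for $\mathbf l$ and $A^\top$. Since the nodes are exchangeable, it controls the error at each fixed coordinate in probability. Thus $(\mathbf l_1,\dots,\mathbf l_J)$ converges in law to $J$ independent copies of $W$. By Lemma 4, with probability at least $1-(1-\xi)^J-o(1)$ some $j\le J$ has $|\mathbf l_j|\ge1/\log n$.

Choose $t=O(\log n)$ with $(\gamma/\lambda)^t\le n^{-2}$, and set $a=n\mu f'(\lambda)\log n/(\lambda^t\mathbf l_j)$. By (14), $\|\mathbf x-(\log n)\mathbf r\|=o_P(1)$. Hence $\|\mathbf x\|=O_P(\sqrt n\log n)$, and at least $(\mathbb P(W>0)-o_P(1))n$ entries of $\mathbf x$ are at least $2$.

*Case $d\theta^2\le1$.* Now $f$ has no zero in $|\zeta|\ge\gamma$ whp. For every $\gamma>\sqrt d$, equation (13) gives
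$$\sup_t\gamma^{-t}\|A^t\mathbf e_j\|=O_P(1). \tag{16}$$
The vector $A^t\mathbf e_j$ has integer entries. We look for a small $t$ at which nearly $\xi n$ of them are nonzero.

Let $\mathcal D_t$ be the set of nodes at distance $t$ from $j$, and let $\mathcal Y_t\subseteq\mathcal D_t$ contain those with a unique shortest path from $j$. On $\mathcal Y_t$ the entries of $A^t\mathbf e_j$ are $\pm1$. Put $n_t=\sum_{i\le t}|\mathcal D_i|$.

These sets and the vector $A^t\mathbf e_j$ are determined by the columns indexed by $\mathcal D_0,\dots,\mathcal D_{t-1}$. Given those columns, $|\mathcal D_{t+1}|$ and $|\mathcal Y_{t+1}|$ are binomial with $n-n_t$ trials and success probabilities
$$1-(1-d/n)^{|\mathcal D_t|}\qquad\text{and}\qquad|\mathcal Y_t|\,\tfrac dn\,(1-d/n)^{|\mathcal D_t|-1}.$$
Their means are $d|\mathcal D_t|(1-O(n_t/n))$ and $d|\mathcal Y_t|(1-O(n_t/n))$. Let $t_*$ be the first $t$ with $n_t\ge\delta_0n$, for a small constant $\delta_0$.

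Suppose $|\mathcal Y_{t_0}|=|\mathcal D_{t_0}|\ge K$ at some fixed depth $t_0$, where $K$ is large. By Chebyshev's inequality, a binomial variable with mean $y$ is within a factor $1\pm y^{-1/3}$ of $y$, except with probability $y^{-1/3}$. Induction then shows that, except with total probability $O(K^{-1/3})$, both sizes grow by a factor at least $d^{1/(1+c/2)}$ at every step from $t_0$ to $t_*$.

Because the growth is geometric, the relative errors of these steps have a bounded sum. So $|\mathcal Y_{t_*}|/|\mathcal D_{t_*}|$ and $|\mathcal D_{t_*}|/n_{t_*}$ are bounded below. For a constant $\delta_1>0$, this gives
$$t_*\le(1+c)\log_dn,\qquad|\mathcal Y_{t_*}|\ge\delta_1n. \tag{17}$$
Let $n$, then $t_0$, then $K$ tend to infinity. By local convergence, (17) holds for some $j\le J$ with probability at least $1-(1-\xi)^J-o(1)$.

Fix $j$, expose the columns up to time $t_*$ as above, and suppose (17) holds. Put $\mathbf y=A^{t_*}\mathbf e_j$. Explore the in-neighborhood of a uniform node $v$ to depth $\ell-1$. Whp it is a tree, and then
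$$(A^\ell\mathbf y)_v=\sum_{p\in L_{\ell-1}}\sum_w\sigma_pA_{pw}\mathbf y_w .$$
The entries $A_{pw}$ with $p\in L_{\ell-1}$ and $w\in\mathcal Y_{t_*}$ are still unexposed, and their coefficients are $\pm1$. By (4), the sum vanishes with conditional probability at most $C|L_{\ell-1}|^{-1/2}$.

The expected fraction of nodes with $L_{\ell-1}\neq\emptyset$ and a vanishing sum, counted on the event (17), is therefore at most $C\,\mathbb E[N_{\ell-1}^{-1/2};N_{\ell-1}>0]+o(1)$. Take $\ell$ large and apply Markov's inequality for each $j\le J$. Outside an event of arbitrarily small probability, (17) implies that $A^{t_*+\ell}\mathbf e_j$ has at least $(\xi-2\delta)n$ nonzero entries.

One of the choices $a=\pm2$ makes at least half of these entries at least $2$. For $\gamma$ close to $\sqrt d$, (16) and (17) give the norm bound. ∎

## VI. The Herdable Fraction

The two bounds now combine into the main result.

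**Theorem 3.** Let $d>1$, $\varepsilon\in[0,1/2]$, $0<c<1/18$ and $1\le m\le n^c$, with leaders $\{1,\dots,m\}$. Let $h$ be given by (2). For every $\delta>0$:

(a) Whp, $H_c\le(h+\delta)n$.

(b) With probability at least $1-(1-\xi)^m-o(1)$, we have $H_c\ge(h-\delta)n$. This is achieved through a single leader, with $t_f=1$ and energy $\exp(O(\log^2n))$.

*Proof.* (a) Take $\kappa=n^c$ and $T$ as in Lemma 1(a). Then $\kappa^6m^5T^7=O(n^{18c}\log^7n)=o(n)$. Apply Theorem 1 to the projections of the final states onto $\mathcal K_T(A,S)$. Uniformly over admissible inputs,
$$\frac1n\sum_i\operatorname{clip}(\mathbf x_i(t_f))\le\Delta+o_P(1).$$
By Lemma 2, at most $(\xi+o_P(1))n$ entries are nonzero. Every real $t$ satisfies $2\cdot 1_{\{t\ge1\}}\le\operatorname{clip}(t)+1_{\{t\ne0\}}$. Hence $H_c/n\le(\Delta+\xi)/2+o_P(1)$.

(b) Apply Theorem 2 to the first $\min(m,J)$ leaders, then use Lemma 1(b), and let $J\to\infty$. ∎

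The probability in (b) cannot be improved when $\delta<h$. With probability $(1-\xi)^m+o(1)$, the out-neighborhoods of all leaders die out after reaching $o(n)$ nodes.

In the out-branching formula of [1], the herdable nodes are classified by the signs of walks leaving the input. Here, above the threshold, (15) shows that the optimal input classifies nodes by the walks entering them. Up to a fraction that vanishes as $\ell\to\infty$, it herds the nodes with $(A^\ell\mathbf 1)_i>0$. More leaders and more energy, within the stated budgets, gain only $o(n)$ nodes. At or below the threshold, whp no admissible campaign carries a majority of the network, since $\xi/2<1/2$.

The bound persists even when the reachable part of the system is controllable. Perturb the diagonal and the nonzero entries of $A$ generically, by a matrix of norm at most $e^{-n}$. By Lin's theorem [18], the subsystem on the reachable nodes becomes controllable, so all of those nodes are herdable in the sense of [1]. Yet under the time and energy budgets every final state moves by $o(1)$, so the proof of (a) still applies.

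Well below the threshold, the leaders may be chosen after seeing the graph, and overshoot need not be limited. The proof combines the gauge transformation of [19], a count of sign patterns in the spirit of [20], and a reduction to trees as in [11].

**Theorem 4.** Suppose $d\theta^2\le1/2$, and let $k=o(n)$ and $\delta>0$. Whp, for every nonempty set $S$ and every $T$ with $|S|T\le k$, each vector in $\mathcal K_T(A,S)$ has at most $(\xi/2+\delta)n$ positive entries.

*Proof.* Let $\mathbf s\in\{\pm1\}^n$ be uniform and independent of $A$, and put $\tilde A=\operatorname{diag}(\mathbf s)A\operatorname{diag}(\mathbf s)$. Then $\mathcal K_T(\tilde A,S)=\operatorname{diag}(\mathbf s)\mathcal K_T(A,S)$.

Let $\Xi$ be the set of sign vectors of the elements of $\mathcal K_T(\tilde A,S)$, over all allowed $S$ and $T$. A subspace of dimension at most $k$ has at most $\sum_{i\le k}2^i\binom ni$ sign vectors, so $|\Xi|=e^{o(n)}$. By Lemma 2, it suffices to prove that $\max_{\chi\in\Xi}\sum_i\chi_i\mathbf s_i=o_P(n)$.

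Given $\tilde A$, the vector $\mathbf s$ is a Markov random field, with weight $\prod(1+\theta\tilde A_{ij}\mathbf s_i\mathbf s_j)$ over the edges. Call a node regular if its undirected ball of radius $2\ell$ is a tree with at most $M$ nodes. Greedily split the regular nodes into $M$ classes, with distances greater than $2\ell$ inside each class.

Fix one class, and condition on $\tilde A$ and on all spins at distance at least $\ell$ from the class. The spins $\mathbf s_i$ in the class are then independent, with some means $y_i$. Hoeffding's inequality and a union bound over $\Xi$ show that the sum of $\chi_i(\mathbf s_i-y_i)$ over the class is $o_P(n)$, uniformly in $\chi$.

The undirected neighborhood of $i$ converges to a Poisson$(2d)$ tree. On a tree, the signs of $\tilde A$ are uniform and independent of $\mathbf s_i$ and of the signs of $A$. Multiplying $\mathbf s_w$ by the signs of $\tilde A$ along the path to $i$ gives $\mathbf s_i\sigma_w$. Thus $y_i$ is the conditional mean in the non-reconstruction theorem, with $2d$ in place of $d$.

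Since $2d\theta^2\le1$, the expectation of $\frac1n\sum|y_i|$ over regular nodes is arbitrarily small for large $\ell$. For large $M$, so is the expected fraction of nodes that are not regular. ∎

## VII. Conclusion

For a sparse random signed digraph with leaders fixed in advance, we have found the exact fraction of nodes that can be herded under the budgets of Definition 1. One leader attains it, and it exceeds half of the reachable nodes precisely when $d(1-2\varepsilon)^2>1$. The exponent $1/18$ is not claimed to be sharp. When $d(1-2\varepsilon)^2>1/2$, it remains open whether the same upper bound holds with unlimited overshoot, or with leaders chosen after the graph is seen.

## Appendix: Proof of Lemma 5

The result is due to [16], and no originality is claimed for the argument.

Adding a small positive constant, assume $p$ has no zeros on the cube. Let $\mathcal I$ be $N$ times the probability in the lemma. We may assume $1\le q\le\sqrt N$, since the other cases are trivial.

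Let $V_r=\{\sqrt{|p|}\,g:\deg g\le r\}$, a space of functions on the cube. Let $\Pi_r$ be the orthogonal projector onto $V_r\cap V_{r-1}^\perp$, which has rank $\binom Nr$. Put $L=\sum_r(r-N/2)\Pi_r$, and write $\|Y\|_*^2=2^{-N}\|Y\|_F^2$. Then $\|L\|_*^2=N/4$.

Multiplication $M_i$ by the $i$-th coordinate is symmetric and maps $V_r$ into $V_{r+1}$. So $e^{\mathrm itL}M_ie^{-\mathrm itL}$ is a trigonometric polynomial in $t$ of degree at most one and norm one. Bernstein's inequality gives $\|LM_i-M_iL\|\le1$. In particular, the off-diagonal entries of $L$ have modulus at most $1/2$.

Let $a_j$ be the part of $\|L\|_*^2$ coming from pairs of points at Hamming distance $j$. Summing $\|LM_i-M_iL\|_*^2\le1$ over $i$ gives $\sum_jja_j\le N/4$. Hence
$$2a_0+a_1\ge\sum_j(2-j)a_j\ge N/4. \tag{18}$$

Let $H$ be multiplication by $\operatorname{sgn}(p)$ times the parity function. Parity is orthogonal to all polynomials of degree less than $N$, so $\Pi_rH\Pi_{r'}=0$ when $r+r'<N-q$. Since $H$ is orthogonal, the numbers $\|\Pi_rH\Pi_{r'}\|_*^2$ form a probability law on pairs $(r,r')$ with binomial marginals.

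Under this law, $Y=r-N/2$ and $Y'=N/2-r'$ have the same distribution, and $Y+q\ge Y'$. For $s\ge t$ we have $(s-t)^2\le2(s|s|-t|t|)$. Therefore
$$\mathbb E(Y-Y')^2+q^2\le2\,\mathbb E\big[(Y+q)|Y+q|-Y|Y|\big]\le2q\sqrt N+2q^2 .$$
It follows that $\|LH+HL\|_*^2=\mathbb E(Y-Y')^2\le3q\sqrt N$.

On the diagonal, and on cube edges across which $p$ changes sign, the entries of $LH+HL$ are $\pm2$ times those of $L$. These positions thus contribute at most $\frac34q\sqrt N$ to $\|L\|_*^2$. The other cube edges contribute at most $(N-\mathcal I)/4$. By (18),
$$N/4\le\tfrac32q\sqrt N+(N-\mathcal I)/4,$$
so $\mathcal I\le6q\sqrt N$. ∎
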